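# Distributed tracking control of infinite leader-follower networks under noisy summed measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leader-following problem of Hu and Feng is studied on a fixed directed network of bounded degree that may contain infinitely many followers. The leader is globally reachable, and its velocity is an unknown multiple of a known positive, bounded, nonintegrable function α. Each follower uses only the noisy sum of its relative positions. Suppose that α is square integrable or that the link weights are integers. For initial errors bounded by L, the least asymptotic root mean square error that can be guaranteed to a follower is exactly L times the probability that a random walk started there never reaches the leader. One nonlinear protocol, which does not know the network, attains this value. Tracking is therefore possible on the square lattice and impossible on the cubic lattice. In contrast, every linear protocol shared by the followers, time-varying or not, fails on some network where the walk reaches the leader almost surely. The protocol of Hu and Feng fails, for all gains, on every infinite balanced network with unit weights in which finitely many followers see the leader. A sharp lower bound on its lag is given.

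**Key words:** Multi-agent systems, leader-follower, infinite networks, recurrence, stochastic noises.

## 1 Introduction

Leader-following is one of the standard ways to coordinate a group of autonomous agents. Much of its appeal for vehicle formations and sensor networks is that one local rule can serve a group of any size.

Hong, Hu and Gao (2006) introduced a distributed estimator for a leader whose velocity cannot be measured. Hu and Feng (2010) combined it with a velocity decomposition and obtained mean square tracking under measurement noise. Their result covers fixed digraphs with a globally reachable leader, and switching ones that are also balanced. Related noisy problems were treated by Shang (2009) and by Djaidja, Wu and Fang (2015). Recent noise-free results allow unstable agents and jointly connected networks (Chen, Liu, & Huang, 2026). In these works the network is finite and its size is fixed while time tends to infinity.

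Several obstacles are known to appear as the size grows. High-order protocols can lose stability, as can second-order protocols on certain digraphs (Yadlapalli, Darbha, & Rajagopal, 2006; Tegling, Bamieh, & Sandberg, 2023). The variance caused by noise grows on low-dimensional lattices (Bamieh et al., 2012; Lin, 2016). Transients travel along strings as waves (Cantos, Hammond, & Veerman, 2016), and infinite chains can behave differently from finite ones (Feintuch & Francis, 2012; Paunonen & Seifert, 2017). These studies concern time-invariant linear laws. We know of no work that determines which infinite networks can follow a moving leader, or which protocols can make them do so.

In this paper we address both questions for protocols that, like that of Hu and Feng, use only the sum of a follower's relative measurements. Let T be the time that a random walk along the sensing links needs to reach the leader. Call the network recurrent if T is finite almost surely from every follower.

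* The protocol of Hu and Feng can track only if $\Pr(T>t)=o(t^{-1/2})$. This rules out every infinite balanced network with unit weights in which finitely many followers see the leader (Theorem 1). The exponent 1/2 is sharp for symmetric weights and a common initial position (Theorem 2).
* No linear protocol shared by the followers tracks on all recurrent networks, whatever its memory or time variation (Theorem 3).
* If the leader's velocity profile is square integrable or the weights are integers, recurrence is necessary and sufficient for tracking from bounded initial errors. Moreover, one nonlinear protocol attains the optimal asymptotic error on every network (Theorem 4).

Several ideas in the proofs are borrowed. Lemma 1 is a version for balanced digraphs of a return-time bound of Gurel-Gurevich and Nachmias (2013), and its proof uses the sorting argument of Nedić et al. (2009). The nonlinear protocol uses signalling through control actions (Witsenhausen, 1968; Chen & Gündüz, 2026), decoding of integer sums (Nazer & Gastpar, 2011), and the ratio normalization of push-sum (Kempe, Dobra, & Gehrke, 2003).

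Section 2 introduces the random walk and formulates the problem. Section 3 contains the four theorems and their proofs. Section 4 applies them to lattices, and Section 5 concludes.

We write $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th unit vector, $|\cdot|_\infty$ for the supremum norm and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ inner product. For a random variable $X$, $\|X\|=(EX^2)^{1/2}$.

## 2 Problem formulation

### 2.1 Preliminaries

The leader is labeled 0, and the followers form a finite or countable set $F$. Follower $i$ gives weight $a_{ij}\ge0$ to agent $j\ne i$, and *listens to* $j$ if $a_{ij}>0$. A **network** is such a weighted digraph with three properties:

* each follower listens to finitely many agents;
* $d_i=\sum_j a_{ij}\le\Delta$ for some constant $\Delta$;
* vertex 0 is reachable from every follower.

The weights are *unit* if all $a_{ij}\in\{0,1\}$. Put $b_i=a_{i0}$, and call $i$ *informed* if $b_i>0$. The network is *balanced* if $\sum_{j\in F}a_{ij}=\sum_{j\in F}a_{ji}$ for all $i\in F$, and *symmetric* if $a_{ij}=a_{ji}$ for all $i,j\in F$. Define

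$$(Hw)_i=d_iw_i-\sum_{j\in F}a_{ij}w_j .$$

Then $H\mathbf 1=b$, and $H$ has norm at most $2\Delta$ on $\ell^\infty$.

Consider the random walk that jumps from $i$ to $j$ at rate $a_{ij}$, and let $T$ be its hitting time of 0. For $z>0$ put

$$\varphi_i(z)=E_ie^{-zT},\qquad h_i={\Pr}_i(T=\infty).$$

The network is **recurrent** if $h=0$. Every finite network is recurrent.

The walk is the chain with substochastic matrix $P=I-H/\Delta$, run by a Poisson clock of rate $\Delta$. This gives the standard relations

$$\varphi(z)=(z+H)^{-1}b,\qquad Hh=0,\qquad P^j\mathbf 1\downarrow h\quad(j\to\infty).\tag{1}$$

Also, $(e^{-tH}b)_i$ is the possibly defective density of $T$ under $\Pr_i$. If follower $j$ is reachable from $i$, the strong Markov property gives a constant $c_{ij}>0$ with

$$1-\varphi_i(z)\ge c_{ij}\,(1-\varphi_j(z))\quad\text{for all }z>0.\tag{2}$$

**Lemma 1.** *In an infinite balanced network with unit weights and finitely many informed followers,*
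$$\sum_i b_i(1-\varphi_i(z))\ge\frac{\sqrt z}{1+\sqrt z}\qquad(z>0).$$

*Proof:* Every weak component of the follower subgraph contains an informed follower, so some component is infinite. It suffices to treat that component.

By balance, the column sums of $P$ are at most 1. Hence $w=\varphi(z)=(z+\Delta-\Delta P)^{-1}b$ lies in $\ell^1$. Taking the inner product of $(z+H)w=b$ with $w$ and using balance again gives

$$\sum_i b_iw_i(1-w_i)=z\sum_iw_i^2+\frac12\sum_{i,j\in F}a_{ij}(w_i-w_j)^2 .\tag{3}$$

The entries of $w$ are positive and summable, so they can be sorted as $w_{(1)}\ge w_{(2)}\ge\cdots$. Put $g_m=w_{(m)}-w_{(m+1)}$. Some arc joins the first $m$ followers to the rest, and by balance at least two do. For any arc, $(w_i-w_j)^2$ is at least the sum of $g_m^2$ over the cuts it crosses. The right side of (3) is therefore at least

$$\sum_m\big(zw_{(m)}^2+g_m^2\big)\ge2\sqrt z\sum_mw_{(m)}g_m\ge\sqrt z\sum_m\big(w_{(m)}^2-w_{(m+1)}^2\big)=\sqrt z\,w_{(1)}^2 .$$

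Let $\Gamma=\sum_ib_i(1-w_i)$. The left side of (3) is at most $w_{(1)}\Gamma$, and $w_{(1)}\ge1-\Gamma$. Thus $\Gamma\ge\sqrt z\,(1-\Gamma)$. ∎

### 2.2 Leader-following problem

The followers obey $\dot x_i=u_i$. In the velocity decomposition of Hu and Feng, the leader obeys $\dot x_0=\alpha(t)\mathbf v_0(t)$, where $\alpha$ and $\dot{\mathbf v}_0$ are known. Subtracting the known part of this motion from all positions leaves

$$x_0(t)=x_0(0)+\nu A(t),\qquad A(t)=\int_0^t\alpha(s)\,ds,$$

with an unknown nominal velocity $\nu\in\mathbf R$.

We assume throughout that $\alpha$ is continuous, $0<\alpha\le\mu$ and $A(t)\to\infty$. Hu and Feng also require $\int_0^\infty\alpha^2<\infty$, which we impose only where stated. Thus the constant-velocity leader $\alpha\equiv1$ is included.

Let $\xi_i=x_i(0)-x_0(0)$ be the initial error, with $\xi\in\ell^\infty$ deterministic and unknown. Let $y_i(t)=x_i(t)-x_i(0)$. The tracking error is

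$$\bar x_i=x_i-x_0=\xi_i+y_i-\nu A .$$

Follower $i$ observes the sum of its noisy relative positions,

$$dZ_i=\sum_ja_{ij}(x_i-x_j)\,dt+\sigma_i\,dW_i=(H\bar x)_i\,dt+\sigma_i\,dW_i .\tag{4}$$

Here $0\le\sigma_i\le\sigma$, and the $W_i$ are independent standard Brownian motions.

A **protocol** specifies $y_i(t)$ as a function of $t$ and of the path of $Z_i$ up to time $t$. We require the closed-loop equations to have a unique solution among processes with $\sup_i\|y_i(t)\|$ locally bounded. The protocol **tracks** on a network if $\|\bar x_i(t)\|\to0$ for every $i$, every $\nu$ and every $\xi\in\ell^\infty$. No uniformity in $i$ is required.

## 3 Distributed control of infinite leader-follower systems

We consider in turn the protocol of Hu and Feng, general linear protocols and nonlinear protocols.

### 3.1 The estimator-based protocol

With gains $k,\gamma>0$ and velocity estimates $v_i$ started at zero, the protocol of Hu and Feng is

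$$dy_i=-k\alpha\,dZ_i+\alpha v_i\,dt,\qquad dv_i=-\gamma k\alpha\,dZ_i .\tag{5}$$

In the time $\tau=A(t)$, the means $X=E\bar x$ and $V=Ev-\nu\mathbf 1$ satisfy

$$X'=-kHX+V,\qquad V'=-\gamma kHX,\qquad X(0)=\xi,\quad V(0)=-\nu\mathbf 1.\tag{6}$$

**Theorem 1.** *Apply (5) with any $k,\gamma>0$, and let $\xi=0$ and $\nu\neq0$.*

*(a) On every network and for every follower $i$,*
$$\limsup_{t\to\infty}|E\bar x_i(t)|\ge\frac{|\nu|}{\sqrt{k\gamma}}\,\limsup_{z\downarrow0}\frac{1-\varphi_i(z)}{\sqrt z}.$$
*In particular, $E\bar x_i$ tends to zero only if $\Pr_i(T>t)=o(t^{-1/2})$, and is bounded only if $\Pr_i(T>t)=O(t^{-1/2})$.*

*(b) On every infinite balanced network with unit weights and finitely many informed followers,*
$$\limsup_{t\to\infty}\sum_ib_i|E\bar x_i(t)|\ge\frac{|\nu|}{\sqrt{k\gamma}} .$$
*Equality holds on the undirected half-line with the leader at its end. If the follower subgraph of such a network is strongly connected, no follower's mean error tends to zero.*

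*Proof:* (a) Put $z(s)=s^2/(k(s+\gamma))$. By (1), $(z+H)(\mathbf 1-\varphi(z))=z\mathbf 1$. For large $s$, the Laplace transform of (6) therefore gives

$$\widehat X(s)=-\nu\big(s^2+k(s+\gamma)H\big)^{-1}\mathbf 1=-\nu\,\frac{\mathbf 1-\varphi(z(s))}{s^2}.\tag{7}$$

If $X_i$ is unbounded, the inequality is trivial. Otherwise the $i$th components of the left and right sides of (7) are analytic on $s>0$, so they agree there. Now

$$\limsup_{\tau\to\infty}|X_i(\tau)|\ge\limsup_{s\downarrow0}s|\widehat X_i(s)|,$$

and $s\sim\sqrt{k\gamma\,z(s)}$ as $s\downarrow0$. This proves the inequality. The tail statements follow from $1-\varphi_i(1/t)\ge(1-e^{-1})\Pr_i(T>t)$.

(b) Apply the same argument to $\sum_ib_iX_i$ and use Lemma 1. The lemma also shows that $\limsup_{z\downarrow0}(1-\varphi_j(z))/\sqrt z>0$ for some informed $j$. Under strong connectivity, (2) extends this to every follower, and (a) applies.

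On the half-line, $\varphi_i=\varphi_1^{\,i}$, where $\varphi_1<1$ solves $(2+z)\varphi_1=1+\varphi_1^2$. Hence

$$\widehat X_1(s)=\frac{-2\nu}{s\big(s+\sqrt{s^2+4ks+4k\gamma}\big)} .$$

The branch points lie in the open left half-plane, and the second factor of the denominator can vanish only at $s=-\gamma$. So, for some $\epsilon>0$, this function is analytic in $\operatorname{Re}s>-\epsilon$ apart from a simple pole at 0, and is $O(|s|^{-2})$ at infinity. Shifting the inversion contour gives $X_1(\tau)\to-\nu/\sqrt{k\gamma}$. ∎

**Remark 1.** On the half-line, this lag is the familiar travelling wave of vehicle strings (Cantos et al., 2016), which here is never reflected. Theorem 1(b) says that no other balanced arrangement in its class does better. For the estimator (5), balance helps on finite switching networks but is an obstruction on these infinite ones.

For symmetric networks we can identify what the estimator learns, and show that the exponent 1/2 is the right one.

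**Theorem 2.** *Apply (5) with any $k,\gamma>0$ on a symmetric network with finitely many informed followers. Assume $\int_0^\infty\alpha^2<\infty$ and $\xi=c\mathbf 1$ for some $c\in\mathbf R$. Then, in mean square,*
$$v_i(t)\to(1-h_i)\nu,\qquad \bar x_i(t)/A(t)\to-h_i\nu .$$
*If $E_i\sqrt T<\infty$ for every $i$, then also $\|\bar x_i(t)\|\to0$ for every $i$.*

*Proof:* Let $f_\tau(\lambda)$ solve $f''+k\lambda f'+k\gamma\lambda f=0$ with $f_0=0$ and $f_0'=1$, where primes denote $\tau$-derivatives. It is entire in $\lambda$, and $f_\tau(0)=\tau$. For $\lambda>0$ the energy $f'^2+k\gamma\lambda f^2$ decreases from 1 to 0. Hence

$$|f'_\tau|\le1,\qquad|f_\tau|\le\min\{\tau,(k\gamma\lambda)^{-1/2}\},\qquad f_\tau,f'_\tau\to0\quad(\tau\to\infty).\tag{8}$$

The solution of (6) is

$$X=f'_\tau(H)X(0)+f_\tau(H)V(0),\qquad V=\big(f'_\tau(H)+kHf_\tau(H)\big)V(0)-k\gamma Hf_\tau(H)X(0).\tag{9}$$

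The operator $H$ is bounded, self-adjoint and nonnegative on $\ell^2$. Let $\rho_i$, $\rho_b$ and $\rho_{ib}$ be its spectral measures for the pairs $(e_i,e_i)$, $(b,b)$ and $(e_i,b)$. The Cauchy–Schwarz inequality along a path from $i$ to 0 gives $w_i^2\le R_i\langle w,Hw\rangle$ for all $w\in\ell^2$, with $R_i<\infty$. For $w=(z+H)^{-1}e_i$ we have $\langle w,Hw\rangle\le w_i$, so $w_i\le R_i$. Letting $z\downarrow0$ gives

$$\int\lambda^{-1}d\rho_i<\infty,\qquad\int\lambda^{-1}d|\rho_{ib}|<\infty.\tag{10}$$

The second bound follows from the first by Cauchy–Schwarz, since $b$ has finite support.

*The noise.* By (9) and variation of constants, the variances of $\bar x_i(t)$ and $v_i(t)$ are at most a constant times

$$\int_0^t\alpha(s)^2\,G_i\big(A(t)-A(s)\big)\,ds,\qquad G_i(\tau)=\int\big(f_\tau^2+f_\tau'^2\big)\,d\rho_i .$$

By (8) and (10), $G_i$ is bounded and tends to zero. Since $\alpha^2$ is integrable, both variances tend to zero by dominated convergence.

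*The means.* Write an entire function as $g(\lambda)=g(0)+\lambda\tilde g(\lambda)$. Since $H\mathbf 1=b$ and $\int\lambda^{-1}d\rho_{ib}=\varphi_i(0+)=1-h_i$, we get

$$(g(H)\mathbf 1)_i=g(0)h_i+\int g(\lambda)\lambda^{-1}d\rho_{ib}.\tag{11}$$

For $g=f'_\tau$, $g=\lambda f_\tau$ and $g=f_\tau/\tau$, the integral tends to zero by (8) and (10). Inserting this in (9) gives $V_i\to-\nu h_i$ and $X_i/\tau\to-\nu h_i$.

Finally, suppose that $E_j\sqrt T<\infty$ for all $j$. Then $h=0$, and

$$\frac{\sqrt\pi}{2}\int\lambda^{-3/2}d\rho_b=\int_0^\infty\sqrt t\,\langle b,e^{-tH}b\rangle\,dt=\sum_jb_jE_j\sqrt T<\infty .$$

The matrix $e^{-tH}$ has nonnegative entries, and $e^{-H}b\ge c_ie_i$ for some $c_i>0$. Thus $c_i^2(e^{-tH})_{ii}\le\langle b,e^{-(t+2)H}b\rangle$. It follows that $\lambda^{-3/2}$ is integrable for $\rho_i$, and hence for $|\rho_{ib}|$. By (8), the integral in (11) now tends to zero for $g=f_\tau$ as well. Therefore $X_i\to0$. ∎

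### 3.2 General linear protocols

One might try to repair (5) with more integrators, other gain schedules or longer memory. Call a protocol **linear** if

$$y_i(t)=\int_0^tK(t,s)\,dZ_i(s),\tag{12}$$

where the measurable kernel $K$ is bounded on bounded sets and is the same for all followers. Such a protocol is well posed by Picard iteration. Protocol (5) has $K(t,s)=-k\alpha(s)[1+\gamma(A(t)-A(s))]$.

In the *directed ring* of size $n\ge2$, follower 1 listens to 0 and $n$, and follower $i\ge2$ listens to $i-1$, all with unit weights. The ring of size 1 is a single follower listening to the leader.

**Theorem 3.** *Fix a linear protocol, and let $\xi=0$ and $\nu\ne0$.*

*(a) At every time $t$, the supremum of $|E\bar x_i(t)|$ over all finite directed rings and all followers $i\le2$ is at least $|\nu|A(t)/3$.*

*(b) Suppose the protocol tracks on all finite acyclic networks with unit weights and $d_i\le2$. Let $g$ be a positive function with $g(t)=o(A(t))$. Then there is a recurrent acyclic network with unit weights, $d_i\le2$ and one informed follower, in which a follower at distance two from the leader satisfies*
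$$\limsup_{t\to\infty}|E\bar x_i(t)|/g(t)=\infty .$$

*Consequently, no linear protocol tracks on all recurrent networks.*

*Proof:* Let $\mathcal K$ be the Volterra operator with kernel $K$. Taking means in (12) gives $Ey=\mathcal K(H\,Ey-\nu Ab)$, so

$$Ey_i(t)=-\nu\sum_{m\ge0}(H^mb)_i\,(\mathcal K^{m+1}A)(t).$$

The series converges because $|\mathcal K^mA(t)|\le A(t)C_t^m/m!$ for some $C_t<\infty$.

For a Laurent series $\psi(z)=\sum_{m\ge0}(-1)^mc_mz^{-m-1}$ convergent for large $z$, define

$$\Lambda_t(\psi)=-\sum_{m\ge0}c_m(\mathcal K^{m+1}A)(t).$$

This linear functional does not depend on the network. By (1), $\varphi_i$ has coefficients $c_m=(H^mb)_i$, and so

$$E\bar x_i(t)=\nu\big(\Lambda_t(\varphi_i)-A(t)\big).\tag{13}$$

In all networks used below, $|(H^mb)_i|\le4^m$. The factorial bound gives numbers $\epsilon_n(t)$, tending to zero as $n\to\infty$ for fixed $t$, such that

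$$|\Lambda_t(\psi)|\le\epsilon_n(t)\quad\text{if }|c_m|\le3\cdot4^m\text{ for all }m\text{ and }\psi(z)=O(z^{-n-1}).\tag{14}$$

(a) The single follower has $\varphi_*=1/(1+z)$. In the ring of size $n\geq 2$,

$$\varphi_1=\frac1{2+z-(1+z)^{1-n}},\qquad\varphi_2=\frac{\varphi_1}{1+z}.$$

Hence $\varphi_*-\varphi_1-\varphi_2=O(z^{-n-1})$. By (13) and (14),

$$E\bar x_*(t)-E\bar x_1(t)-E\bar x_2(t)\to\nu A(t)\qquad(n\to\infty),$$

which proves (a).

(b) For $l,M\ge1$ put $\psi_{l,M}=(2/(2+z))^l(1+z)^{-M}$. This is the function $\varphi_i$ of a follower in a finite acyclic network. To build it, place the leader in layer 0 and two followers in each of $M+l$ further layers. In the first $M$ layers each follower listens to one agent of the preceding layer. In the last $l$ layers it listens to both. The hypothesis and (13) give

$$\Lambda_t(\psi_{l,M})=A(t)+o(1)\qquad(t\to\infty).\tag{15}$$

Now take followers $1,2,\dots$, with $j$ listening to $j-1$, and further followers $1',2',\dots$. Follower $j'$ listens to $j$ and to the first vertex of a directed path of $n_j\ge1$ new followers. The last vertex of that path listens to $(j+1)'$.

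At each primed vertex the walk enters the chain leading to 0 with probability 1/2. The network is therefore recurrent for every choice of the $n_j$, and

$$\varphi_{1'}=\sum_{l\ge1}2^{-l}\psi_{l,M_l},\qquad M_l=l+n_1+\dots+n_{l-1}.$$

The terms with $l>j$ sum to $O(z^{-n_j-1})$. By (13) and (14),

$$\Big|\frac{E\bar x_{1'}(t)}{\nu}-S_j(t)\Big|\le\epsilon_{n_j}(t),\qquad S_j(t)=\sum_{l\le j}2^{-l}\Lambda_t(\psi_{l,M_l})-A(t).$$

The function $S_j$ depends only on $n_1,\dots,n_{j-1}$, and by (15) it equals $-2^{-j}A(t)+o(1)$.

Choose the lengths inductively. Given $n_1,\dots,n_{j-1}$, take $t_j\ge j$ with $|S_j(t_j)|\ge jg(t_j)+1$. Then take $n_j$ with $\epsilon_{n_j}(t_j)\le1$. The resulting network has $|E\bar x_{1'}(t_j)|\ge j|\nu|g(t_j)$ for every $j$. ∎

**Remark 2.** Part (a) involves only finite balanced networks. It shows that a linear protocol cannot keep even the followers nearest the leader close to it uniformly in the network size. In part (b), the network depends on the protocol.

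### 3.3 An optimal nonlinear protocol

The main result determines the best error over all protocols.

**Theorem 4.** *Let $L\ge0$.*

*(a) For every network, protocol, $\nu$, follower $i$ and time $t$,*
$$\sup_{|\xi|_\infty\le L}\|\bar x_i(t)\|\ge Lh_i .$$

*(b) Assume either (I) $\int_0^\infty\alpha^2<\infty$, or (II) all weights are integers. In each case there is a protocol, identical for all followers and depending only on $\alpha$, with the following property. On every network of that case, for every $\nu$, $\xi\in\ell^\infty$ and $i$,*
$$\limsup_{t\to\infty}\|\bar x_i(t)\|\le|\xi|_\infty h_i ,$$
*and follower $i$ holds an estimate of $\nu$ that converges to $\nu$ in mean square.*

*Thus, under (I) or (II), a tracking protocol exists if and only if the network is recurrent.*

Theorem 2 suggests the design. A linear estimator learns $\nu$ multiplied by a hitting probability. The followers can learn that probability separately, because a small common movement of all followers produces the signal $H\mathbf 1=b$. Dividing the two estimates then recovers $\nu$.

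Define $t_m$ by $A(t_m)=2^m$. For $m\ge1$, divide the *epoch* $[t_m,t_{m+1}]$ into $N_m$ *slots*, on each of which $A$ increases by $D_m=2^m/N_m$. In case (I) put $\delta_m=\int_{t_m}^\infty\alpha^2$. The parameters are:

| Case | $r_m$ | $N_m$ | $\eta_m$ |
|---|---|---|---|
| (I) | $\lceil\delta_m^{-1/20}\rceil$ | $2+(3r_m^2+3)$ | $r_m^4\,\delta_m^{1/2}$ |
| (II) | $m$ | $2+3m(3r_m^2+3)$ | $m^5\,2^{-m/2}$ |

In both cases $r_m$ is nondecreasing, $r_m\to\infty$ and $r_m^2\eta_m\to0$. We drop the index $m$ when it is fixed.

**Lemma 2.** *Suppose the followers move along $y=-p+qA$ in the slots concerned, where $p$ and $q$ are bounded vectors determined earlier. There is a constant $C=C(\Delta,\sigma,\mu)$ for which the following hold, with errors measured in $\|\cdot\|$.*

*(a) (Measurement.) In one slot, each follower $i$ can estimate $(H(\xi-p))_i$ with error at most $C\eta$, and $(H(q-\nu\mathbf 1))_i$ with error at most $C\eta2^{-m}$.*

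*(b) (Exchange.) Let each follower $j$ hold a number $c_j\in[-r,r]$. In one slot in case (I), or $3m$ slots in case (II), each follower $i$ can estimate $(Hc)_i$ with error at most $C\eta2^{-m}$. The followers deviate from $-p+qA$ by at most $1/r$, and the deviation vanishes at the ends of each slot.*

*Proof:* Any subinterval of the epoch on which $A$ increases by $D/3$ has length at least $\theta$. Here $\theta=D^2/(9\delta)$ in case (I), by Cauchy–Schwarz, and $\theta=D/(3\mu)$ in case (II). Since $N\le8r^2$ in case (I) and $N\le20m^3$ in case (II), both cases give $N/\sqrt\theta\le C\eta$.

(a) By (4), the drift of $Z_i$ is

$$(H(\xi-p))_i+(H(q-\nu\mathbf 1))_i\,A(t).$$

Average $dZ_i$ over the first and last thirds of the slot, with thirds measured by the increase of $A$. Each average has noise of norm at most $\sigma/\sqrt\theta$. The corresponding averages of $A$ differ by at least $D/3$ and are at most $2^{m+1}$. Solving the two linear equations gives the slope with error at most $6\sigma N2^{-m}/\sqrt\theta$, and the intercept with error at most $13\sigma N/\sqrt\theta$.

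(b) On a slot $J=[a,a+|J|]$ choose

$$\chi(t)=\sum_{l=1}^3\kappa_l\sin\frac{l\pi(t-a)}{|J|},\qquad\sum_l\kappa_l^2=\frac13,$$

orthogonal to both 1 and $A$ in $L^2(J)$. This is possible because there are three coefficients and two linear constraints. Then $|\chi|\le1$, $\int_J\chi^2=|J|/6$, and $\chi$ vanishes at the ends of $J$. If every follower $j$ adds $\epsilon c_j\chi$ to its motion, then

$$\frac6{\epsilon|J|}\int_J\chi\,dZ_i=(Hc)_i+\zeta_i,\qquad\|\zeta_i\|\le\frac\sigma\epsilon\sqrt{\frac6\theta},\tag{16}$$

where $\zeta_i$ is centered Gaussian.

In case (I) take $\epsilon=r^{-2}$. Then $\|\zeta_i\|\le Cr^2N\sqrt\delta\,2^{-m}\le C\eta2^{-m}$.

In case (II) we have $|c_j|\le m<2^m$. Up to an error $4^{-m}$, write $c_j=\sum_{l=-2m}^{m-1}2^lc_j^{(l)}$ with digits in $\{-1,0,1\}$. Send each digit vector in its own slot with $\epsilon=1/m$, so that $\|\zeta_i\|\le Cm^{5/2}2^{-m/2}$.

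Since $(Hc^{(l)})_i$ is an integer, follower $i$ rounds (16) to the nearest integer. The error after rounding is zero if $|\zeta_i|<1/2$ and at most $2|\zeta_i|$ otherwise. It is therefore at most $(2|\zeta_i|)^8$, whose norm is at most $Cm^{20}2^{-4m}$. Recombining the digits gives a total error of at most $Cm^{20}2^{-3m}+2\Delta4^{-m}\le C\eta2^{-m}$. ∎

**The protocol.** Set $y=0$ on $[0,t_1]$ and $p^{-1}=q^{-1}=p^0=q^0=0$. In epoch $m$, let $[\,\cdot\,]$ denote clipping to $[-r,r]$, and let a hat denote an estimate obtained from Lemma 2. The followers proceed as follows.

1. In the first slot, pass from $-p^{m-2}+q^{m-2}A$ to $-p^{m-1}+q^{m-1}A$ through convex combinations that are linear in time. Follow the latter trajectory for the rest of the epoch, apart from the deviations needed for exchanges.
2. In the second slot, perform the measurement.
3. Exchange $p^{m-1}$, $q^{m-1}$ and $\mathbf 1$. Together with Step 2, this gives estimates $\widehat{H\omega}$ for the three vectors $\omega=\xi,\ \nu\mathbf 1,\ \mathbf 1$.
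4. For each of the three, start from $w^0=0$ and perform $r^2$ iterations, with one exchange each:
$$w^{l+1}=\Big[\,w^l+\frac1r\big(\widehat{H\omega}-\widehat{Hw^l}\big)\Big].$$
Call the results $w^{\rm pos}$, $w^{\rm vel}$ and $w^{\rm cal}$, respectively.
5. Set
$$p_i^m=w_i^{\rm pos},\qquad q_i^m=\bigg[\frac{w_i^{\rm vel}}{\max\{w_i^{\rm cal},1/r\}}\bigg].$$

These steps use exactly $N_m$ slots, and every exchanged number lies in $[-r,r]$. The motion in a slot is determined by the follower's own observations in earlier slots. The protocol is therefore well posed, and its paths are continuous and piecewise $C^1$.

*Proof of Theorem 4:* (a) By (4), the closed-loop equations for $y$ depend on $\xi$ only through $H\xi$. Since $Hh=0$, the initial errors $\xi=Lh$ and $\xi=-Lh$ produce the same $y$. The two tracking errors of follower $i$ differ by $2Lh_i$, so one of them has norm at least $Lh_i$.

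(b) Let $m$ be so large that $r\ge\max\{\Delta,2,2|\nu|,2|\xi|_\infty\}$. Below, $C$ depends only on $\Delta,\sigma,\mu$ and $\nu$. The matrix $P_r=I-H/r$ is substochastic. Put

$$Q_m=P_r^{\,r^2},\qquad\beta^m=\mathbf 1-Q_m\mathbf 1 .$$

Since $P_r=(1-\Delta/r)I+(\Delta/r)P$, we have $Q_m=E[P^{B}]$, where $B$ is binomial with parameters $r^2$ and $\Delta/r$. As $m\to\infty$, $B$ tends to infinity in probability. By (1),

$$(Q_m\mathbf 1)_i\to h_i,\qquad\beta_i^m\to1-h_i>0.\tag{17}$$

The last inequality holds because the leader is reachable from $i$.

Without estimation errors, the iterates of Step 4 would be $w_*^l=\omega-P_r^l\omega$, and these lie in $[-r,r]$. Clipping does not increase the distance to such a point. Hence, componentwise,

$$|w^{l+1}-w_*^{l+1}|\le P_r|w^l-w_*^l|+\frac1r\Big(|\widehat{H\omega}-H\omega|+|\widehat{Hw^l}-Hw^l|\Big).$$

By Lemma 2, the error of $\widehat{H\omega}$ is at most $C\eta$ in the position iteration and at most $C\eta2^{-m}$ in the other two. Take norms and the supremum over followers, and sum over the $r^2$ iterations. For every $i$ we obtain

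$$\|\xi_i-p_i^m-(Q_m\xi)_i\|\le Cr\eta,\qquad\|w_i^{\rm vel}-\nu\beta_i^m\|+\|w_i^{\rm cal}-\beta_i^m\|\le Cr\eta2^{-m}.\tag{18}$$

Fix $i$. By (17), $\beta_i^m\ge1/r$ for all large $m$. The denominator in Step 5 is then at least $1/r$, and differs from $\beta_i^m$ by at most $|w_i^{\rm cal}-\beta_i^m|$. Therefore

$$\|q_i^m-\nu\|\le r\big(\|w_i^{\rm vel}-\nu\beta_i^m\|+|\nu|\,\|w_i^{\rm cal}-\beta_i^m\|\big)\le Cr^2\eta\,2^{-m}.\tag{19}$$

In particular, the velocity estimates converge.

During epoch $m$, the error $\bar x_i(t)$ is within $1/r_m$ of a convex combination of

$$\xi_i-p_i^j+(q_i^j-\nu)A(t),\qquad j=m-2,\ m-1 .$$

Since $A(t)\le2^{m+1}$, (18) and (19) give, for large $m$,

$$\|\bar x_i(t)\|\le\max_{j\in\{m-2,m-1\}}\Big(|\xi|_\infty(Q_j\mathbf 1)_i+Cr_j^2\eta_j\Big)+\frac1{r_m}.\tag{20}$$

By (17), the right side tends to $|\xi|_\infty h_i$. ∎

**Remark 3.** The bound (20) does not involve the number of followers. With unit weights, a follower within distance $d$ of the leader has $\beta_i^m\ge\Delta^{-d}\Pr(B\ge d)$. So for fixed $\Delta,\sigma,\nu,d$ and $\xi=0$, the errors of such followers tend to zero uniformly over all networks with unit weights. By Theorem 3(a), the same worst-case error for $\Delta=d=2$ is at least $|\nu|A(t)/3$ under every linear protocol.

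**Remark 4.** The proof of Theorem 4(a) also applies to a central controller that knows the network and sees every $Z_i$. It does not apply to protocols that process the individual link measurements separately.

## 4 Examples

In the first three examples, the leader occupies vertex 0 of a lattice and each follower listens to its nearest neighbors with unit weights. Take the parameters of Hu and Feng, $\alpha(t)=1/(t+1)$, $k=6$ and $\gamma=0.8$, so that $A(t)=\ln(1+t)$. Let $i$ be a neighbor of the leader.

We use classical facts about simple random walk (Spitzer, 1976). The half-line and $\mathbf Z^2$ are recurrent. On $\mathbf Z^2$, $\Pr_i(T>t)$ has order $1/\ln t$. On $\mathbf Z^3$, $1-h_i$ is the return probability, approximately 0.3405. Theorems 1, 2 and 4 then give the following, where (5) is started from $\xi=0$.

| Network | Limit of $v_i$ under (5) | Size of the mean error under (5) | Optimal asymptotic error, initial errors at most $L$ |
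|---|---|---|---|
| Half-line | $\nu$ | tends to $0.456\,\lvert\nu\rvert$ | 0 |
| $\mathbf Z^2$ | $\nu$ | unbounded, but $o(\ln t)$ | 0 |
| $\mathbf Z^3$ | $0.3405\,\nu$ | asymptotic to $0.6595\,\lvert\nu\rvert\ln t$ | $0.6595\,L$ |

The last example shows that the final statement of Theorem 2 applies to some infinite networks. On the half-line, give the link between $j-1$ and $j$ the weight $j^{-\epsilon}$, with $\epsilon>0$. Completing the square in (1) gives

$$1-\varphi_1(z)=\min_{w\in\ell^2,\ w_0=1}\ \sum_{j\ge1}\Big(j^{-\epsilon}(w_j-w_{j-1})^2+zw_j^2\Big).$$

Choose $w$ harmonic between 0 and $n$ and zero from $n$ onward. This bounds the minimum by $(\sum_{j\le n}j^\epsilon)^{-1}+zn$. Optimizing over $n$ gives $1-\varphi_1(z)=O(z^{(1+\epsilon)/(2+\epsilon)})$, and by (2) the same order holds for every follower.

The exponent exceeds 1/2, so $E_i\sqrt T<\infty$ for all $i$. From a common initial position, every tracking error under (5) now tends to zero in mean square, for all gains. Weakening the distant links thus removes the lag found on the uniform half-line.

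## 5 Conclusions

We have studied leader-following from noisy summed measurements on fixed networks that may be infinite. For a square integrable velocity profile or integer weights, the optimal worst-case asymptotic error is the initial error bound times the escape probability of a random walk. One nonlinear protocol attains it on all such networks, while no linear protocol shared by the followers does. The estimator of Hu and Feng needs a hitting-time tail smaller than $t^{-1/2}$. No infinite balanced network with unit weights and finitely many informed followers has such a tail at every follower.

The nonlinear protocol needs a common clock, and its constants have not been optimized. Two questions remain open: the extension to switching topologies, and the gap between the necessary condition of Theorem 1 and the sufficient condition of Theorem 2.
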